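# How the Rank of Finite-Horizon Value Tensors Grows with the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rank needed to represent the optimal value functions (VFs) of a finite-horizon Markov decision process (MDP) when time is one mode of a low-rank tensor. In general, constant accuracy requires a rank proportional to the horizon $H$. We show that for lazy MDPs, where every action leaves the state unchanged with probability at least $1/2$, the worst-case rank along the time mode is $\Theta(H^{5/6})$. More generally, we determine the worst-case error up to absolute constants as a function of the rank, the horizon and the probability of staying put. The error decays with the rank $K$ in up to three regimes, $K^{-1}$, $K^{-3/2}$ and $K^{-5/2}$, and one explicit time factor attains it for all MDPs. The main tool is a sharp semiconvexity inequality for the optimal value as a function of the horizon, with no dependence on the size of the MDP. We also show that stationary policies need a rank of only about $\sqrt H$, while an intermediate iterate of policy iteration can need rank $\Omega(H)$.

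## I. Introduction

In a finite-horizon MDP, the value of a state-action pair depends on the remaining time even when the dynamics and rewards do not [3]. A table of VFs therefore has one slice for each of the $H$ stages. Rozada, Orejuela and Marques [1], extending [2], stack the slices into one tensor, treat time as an ordinary mode, and fit a PARAFAC model of rank $K$ within policy iteration.

In [1] the rank is a hyperparameter, and the policy improvement guarantee is stated in terms of the unknown rank of the true tensor. Since all stages share the same state and action factors, the rank may have to grow as stages are added. This paper asks how fast it must grow.

If the state can act as an exact clock, a rank of order $H$ may be needed. Random delays blur such a clock over about $\sqrt H$ steps, which suggests a rank of order $\sqrt H$. This guess is essentially right for a stationary policy. It fails for the optimal VFs, because maximizing over actions creates corners that the delays do not remove.

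**Contribution.** We consider rewards in $[0,1]$ and MDPs in which every action leaves the state unchanged with probability at least $\theta$. The case $\theta=0$ covers all stationary MDPs, and $\theta$ near $1$ covers fine discretizations of continuous-time MDPs. Our results are as follows.

1. The second difference of the optimal value with $t$ steps to go is at least $-\frac12\sqrt{(1-\theta)/(\theta t)}$. We also find its exact worst case (Theorem 1).
2. We give matching upper and lower bounds on the error at rank $K$ along the time mode (Theorem 2). For $\theta=1/2$ and $H^{-1/4}\le\varepsilon\le H^{1/2}$, the worst-case rank for accuracy $\varepsilon$ is $\Theta(H^{5/6}\varepsilon^{-2/3})$.
3. The same law bounds the cost of merging low-rank slices of any order into one PARAFAC model (Theorem 3).
4. For $\theta=1/2$ and constant accuracy, the exponent of $H$ is $1/2$ for stationary policies and $1$ for the iterates of policy iteration (Theorems 4 and 5).

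**Prior work I: Low-rank VFs.** Low rank has been observed and exploited in value matrices and tensors [4]–[6], and with time as a mode in [1], [2]. Sam, Chen and Yu [7] bound the state-action rank at each stage through the ranks of the reward and the transition kernel. Stojanovic, Jedra and Proutiere [8] analyze discounted policy iteration when all policies have low-rank VFs. In model reduction, transport is a familiar obstacle to low-rank approximation [9], and an exact clock is an instance of it. For the time mode of optimal VFs, we know of no earlier error bound, uniform in the number of states, that improves on the elementary $H/K$ of piecewise constant approximation.

**Prior work II: Time regularity and widths.** A lazy Markov operator satisfies $\|P^{t+1}-P^t\|=O(t^{-1/2})$ [10], [11]. Theorem 1 extends one side of this estimate to the nonlinear Bellman operator with no loss. The known $t^{-1/2}$ rates for averaged nonexpansive maps [12] and relaxed value iteration [13] scale with the distance to a fixed point or bias vector, which is unbounded over our class. One-sided second-derivative bounds are classical in continuous control, where they come from smoothness of the data [14].

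Our approximation step is classical. The Kolmogorov widths of the Sobolev class $W_1^r$, $r\ge2$, in the uniform norm have order $k^{1/2-r}$ by work of Gluskin [15] and Kashin [16]. We include a proof of the discrete upper bound that we need, using Maiorov's dyadic discretization [17] and polynomials over finite fields as in DeVore [18].

**Outline.** Section II fixes notation. Section III treats the optimal VFs, and Section IV the VFs met during policy iteration. Section V concludes, and the appendices contain the proofs.

## II. Preliminaries

Tensors are written $\underline{\mathbf X}$ and have $D$ modes. The last mode is time, and the others are coordinates of the state and the action. The unfolding $\mathrm{mat}_D(\underline{\mathbf X})$ has one row per state-action pair and one column per stage. We call its rank the *temporal rank*, denoted $\mathrm{trank}(\underline{\mathbf X})$. The PARAFAC rank, $\mathrm{rank}(\underline{\mathbf X})$, is the least number of outer products of $D$ vectors that sum to $\underline{\mathbf X}$.

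Each outer product unfolds to a matrix of rank at most one, so $\mathrm{trank}\le\mathrm{rank}$ for every choice of coordinates. For the third-order tensor indexed by $(s,a,h)$, factoring each action separately gives
$$\mathrm{trank}(\underline{\mathbf X})\le \mathrm{rank}(\underline{\mathbf X})\le|\mathcal A|\,\mathrm{trank}(\underline{\mathbf X}).\tag{1}$$

We write $\|\cdot\|_\infty$ for the largest absolute entry and $\|\cdot\|_{\rm rms}$ for the root mean square of the entries. For a sequence, $\nabla f(t)=f(t+1)-f(t)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

**Finite-horizon MDPs.** An MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, a kernel $P$, a reward $R:\mathcal S\times\mathcal A\to[0,1]$, and a horizon $H$. We index stage $h$ by $t=H-h\in\{0,\dots,H-1\}$, the number of steps that follow it. Starting from $V_0=0$, set
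$$q_t(s,a)=R(s,a)+\sum_{s'}P(s'|s,a)V_t(s'),\qquad V_{t+1}(s)=\max_a q_t(s,a).\tag{2}$$
The optimal tensor $\underline{\mathbf Q}^\star$ has entries $Q^\star_h(s,a)=q_{H-h}(s,a)$. For a policy $\pi=\{\pi_h\}$, replacing the maximum by the action $\pi_{H-t}(s)$ defines $V_t^\pi$, $q_t^\pi$ and $\underline{\mathbf Q}^\pi$.

The map $V_t\mapsto V_{t+1}$ is monotone and commutes with adding constants. Since $0\le V_1\le1$, induction gives
$$0\le V_{t+1}-V_t\le1.\tag{3}$$

**Remark 1.** As in the main setting of [1], $P$ and $R$ do not depend on time. This is needed here, since time-dependent rewards at an absorbing state can produce any sequence that starts at zero and satisfies (3).

## III. The rank of the optimal value tensor

This section states the problem, establishes the regularity of the optimal VFs in time, and derives the relation between rank and error.

### A. Problem formulation

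We seek the error with which $\underline{\mathbf Q}^\star$ can be approximated at temporal rank $K$, in the worst case over MDPs of any size that satisfy the following condition.

**Assumption 1** ($\theta$-laziness). For a given $\theta\in[0,1)$, we have $P(s|s,a)\ge\theta$ for all $s$ and $a$.

The condition holds when a transition is skipped with probability $\theta$. It also holds after the aperiodicity transformation, and after uniformizing a continuous-time MDP at a large enough rate [3]. Put
$$p=1-\theta,\qquad \ell=\sqrt{\theta H/p},\qquad K_1=H/\ell=\sqrt{pH/\theta},\qquad K_2=pH,$$
with $K_1=\infty$ if $\theta=0$. Here $K_2$ is the expected number of transitions that are not skipped, and $\ell$ is the standard deviation of the time they take.

### B. Semiconvexity in the horizon

The marginal value of one more step can rise abruptly when a different action becomes optimal. The next result shows that it can only fall slowly.

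**Theorem 1.** *Let Ass. 1 hold with $\theta>0$, and let $B_t\sim\mathrm{Bin}(t,\theta)$. For every state $s$ and every $t\ge1$,*
$$V_{t+1}(s)-2V_t(s)+V_{t-1}(s)\ \ge\ -\frac{\mathbb E(B_t-\theta t)_+}{\theta t}\ \ge\ -\gamma_t,\qquad \gamma_t=\frac12\sqrt{\frac p{\theta t}}.\tag{4}$$
*For each $\theta$ and $t$, some MDP with a single action attains the first inequality.*

The proof is in Appendix A. Together, (3) and (4) imply that the slope of $t\mapsto V_t(s)$ has bounded total variation on each of about $K_1$ intervals of length $O(\ell)$.

### C. Matching upper and lower bounds

Define
$$\Phi(K)=\frac HK\,\min\Big\{1,\sqrt{K_1/K}\Big\}\,\min\big\{1,K_2/K\big\}.\tag{5}$$
Our main result, proved in Appendix B, identifies $\Phi$ as the worst-case error.

**Theorem 2.** *Let $\theta\in[0,1)$, $pH\ge1$ and $1\le K\le H$.*

1. *There is a matrix $\mathbf Q_D\in\mathbb R^{H\times K}$, depending only on $(H,\theta,K)$, with the following property. For every $\theta$-lazy MDP, some tensor of the form $\mathrm{mat}_D(\underline{\mathbf X})=\mathbf Y\mathbf Q_D^\top$ satisfies*
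$$\|\underline{\mathbf Q}^\star-\underline{\mathbf X}\|_\infty\le C\,\Phi(K).$$
2. *Suppose also that $pH\ge2^{16}$ and $K\le H/128$. There is a $\theta$-lazy MDP with two actions and at most $7H^2$ states such that every tensor with $\mathrm{trank}(\underline{\mathbf X})\le K$ satisfies*
$$\|\underline{\mathbf Q}^\star-\underline{\mathbf X}\|_{\rm rms}\ge c\,\Phi(K).$$

Since $\|\cdot\|_{\rm rms}\le\|\cdot\|_\infty$, the law is the same in both norms. For $\theta=0$ it is $H/K$. For $\theta=1/2$ it is of order
$$\min\{H/K,\ H^{5/4}K^{-3/2}\},$$
which gives the rank $\Theta(H^{5/6}\varepsilon^{-2/3})$ stated in the introduction. The lower bound allows the time factor to depend on the MDP, while the upper bound fixes it in advance. Learning the time factor therefore gains at most a constant in the worst case at a given temporal rank.

An entrywise error $\varepsilon$ makes each Bellman error under an optimal policy at most $2\varepsilon$. It also makes each greedy action suboptimal by at most $2\varepsilon$.

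**Remark 2.** Discretize a continuous-time MDP on $[0,T]$, with exit rates at most $\Lambda\ge1/T$, by $H\ge2\Lambda T$ Euler steps. Then $p=\Lambda T/H$. In the original reward units, the error $(T/H)\Phi(K)$ is of order
$$T\min\big\{K^{-1},\ (\Lambda T)^{1/4}K^{-3/2},\ (\Lambda T)^{5/4}K^{-5/2}\big\}.$$
This does not depend on the time step.

### D. From temporal rank to PARAFAC rank

By (1), Theorem 2 also gives the sharp law for the PARAFAC rank of the $(s,a,h)$ tensor with a bounded number of actions. When states and actions are split into more modes, as in [1], the lower bound still applies. An upper bound must then account for the ranks of the individual slices.

**Theorem 3.** *Let Ass. 1 hold, with $pH\ge1$ and $1\le K\le H$, and let the order $D$ be arbitrary.*

1. *Suppose each time slice of $\underline{\mathbf Q}^\star$ is within rms distance $\eta$ of a tensor of PARAFAC rank at most $K_s$. Then $\underline{\mathbf Q}^\star$ is within rms distance $C(\Phi(K)+\eta)$ of a tensor of PARAFAC rank at most $KK_s$.*
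2. *If $\theta\le1/2$, the MDP in part 2 of Theorem 2 can be chosen with $D=6$ and with every time slice entrywise within $1/2$ of a tensor of PARAFAC rank at most $15$.*

The proof is in Appendix C. For $\theta=1/2$ and a large enough constant accuracy, slices of constant rank can thus be merged at rank $O(H^{5/6})$, and this order is necessary.

## IV. Ranks along policy iteration

Policy iteration must also represent the VFs of suboptimal policies. This section shows that they obey different laws. We fix $\theta=1/2$.

### A. Stationary policies

Under a stationary policy there is no maximization, and the delays smooth the VFs in time.

**Theorem 4.** *Let $H\ge2$.*

1. *For every $\frac12$-lazy MDP, stationary policy $\pi$ and $\varepsilon\in(0,1]$, the tensor $\underline{\mathbf Q}^\pi$ is entrywise within $\varepsilon$ of a tensor of temporal rank at most $C\sqrt{H\log(H/\varepsilon)}$.*
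2. *If $1\le K\le2^{-9}\sqrt H$, there is a $\frac12$-lazy MDP in which $\|\underline{\mathbf Q}^\pi-\underline{\mathbf X}\|_{\rm rms}\ge cH/K$ for every policy $\pi$ and every $\underline{\mathbf X}$ of temporal rank at most $K$.*

The proof is in Appendix D.

### B. Intermediate policies

Exact policy iteration sets $\pi^{(n+1)}_h(s)\in\arg\max_aQ_h^{\pi^{(n)}}(s,a)$. The new policy switches actions where the old values cross. The new values need not be close at those times, so they can jump.

**Theorem 5.** *For every $H\ge16$, there is a $\frac12$-lazy MDP with two actions and $H+2$ states, and a stationary policy $\pi^{(1)}$, such that:*

1. *$\pi^{(3)}$ is optimal, $\mathrm{trank}(\underline{\mathbf Q}^{\pi^{(1)}})\le3$, and $\mathrm{trank}(\underline{\mathbf Q}^\star)\le4$.*
2. *Every $\underline{\mathbf X}$ of temporal rank at most $H/4$ satisfies $\|\underline{\mathbf Q}^{\pi^{(2)}}-\underline{\mathbf X}\|_{\rm rms}\ge c\sqrt H$.*

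The proof is in Appendix E. The modeling error in [1, Th. 3] concerns the tensor of the current policy. Theorem 5 shows that it can be large even when the initial and optimal tensors have constant rank.

The table collects the worst-case temporal ranks for accuracy $1$, in either norm.

| VFs of a $\frac12$-lazy MDP | Worst-case temporal rank |
|---|---|
| Stationary policy | between $c\sqrt H$ and $C\sqrt{H\log H}$ |
| Optimal policy | $\Theta(H^{5/6})$ |
| One greedy step from a stationary policy | $\Theta(H)$ |

## V. Conclusion

We determined the worst-case cost of treating time as a mode of the optimal value tensor. Random delays make the optimal VFs semiconvex in the horizon, which lowers the rank for constant accuracy from order $H$ to order $H^{5/6}$. A fixed time factor attains this rate. The gain can be lost at intermediate policies, which gives a reason to approximate the optimal Bellman equations directly, as in [2]. These results concern representation in the worst case. They do not show that block-coordinate methods find the approximations, and particular MDPs can have much smaller rank.

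## Appendix A: Proof of Theorem 1

Let $\Delta_t=V_{t+1}-V_t$, so that $0\le\Delta_t\le1$, and set $\Delta_{-1}=0$. Let $r_t$ and $P_t$ be the reward vector and transition matrix of a decision rule attaining the maximum in (2). Then $V_{t+1}=r_t+P_tV_t$, while $V_{j+1}\ge r_t+P_tV_j$ for all $j\ge0$. Taking $j=t\pm1$ and subtracting gives
$$\Delta_{t+1}\ge P_t\Delta_t\quad(t\ge0),\qquad \Delta_t\le P_t\Delta_{t-1}\quad(t\ge1).\tag{6}$$
By Ass. 1, $P_t=\theta I+p\tilde P_t$ with $\tilde P_t$ stochastic.

We claim that for all $t\ge0$ and $y\in\mathbb R$, at every state,
$$\theta t\,\Delta_{t-1}-y\,\Delta_t\le\mathbb E(B_t-y)_+.\tag{7}$$
If $y\le0$, the left side is at most $\theta t-y$, which equals the right side. If $y>0$ and $t=0$, the left side is nonpositive. Now assume (7) at time $t$ for all $y$, and let $y>0$. By (6),
$$\begin{aligned}
\theta(t+1)\Delta_t-y\Delta_{t+1}&\le\theta\Delta_t+P_t(\theta t\Delta_{t-1}-y\Delta_t)\\
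&=\theta\big(\theta t\Delta_{t-1}-(y-1)\Delta_t\big)+p\tilde P_t\big(\theta t\Delta_{t-1}-y\Delta_t\big)\\
&\le\theta\,\mathbb E(B_t+1-y)_++p\,\mathbb E(B_t-y)_+\\
&=\mathbb E(B_{t+1}-y)_+.
\end{aligned}$$
This proves (7). Taking $y=\theta t$ gives the first inequality in (4). The second follows from $\mathbb E(B_t-\theta t)_+=\frac12\mathbb E|B_t-\theta t|\le\frac12\sqrt{\theta pt}$.

For sharpness, take the chain on $\{0,\dots,t\}$ that moves up by one with probability $p$ and otherwise stays, with $t$ absorbing. Let $R(x)=\mathbf 1\{x<pt\}$. Then
$$\Delta_t(0)=\Pr(B_t>\theta t),\qquad \Delta_{t-1}(0)=\Pr(B_{t-1}+1>\theta t).$$
Since $\Pr(B_{t-1}+1=j)=j\Pr(B_t=j)/(\theta t)$, we get $\Delta_{t-1}(0)-\Delta_t(0)=\mathbb E(B_t-\theta t)_+/(\theta t)$. $\square$

## Appendix B: Proof of Theorem 2

We begin with the discrete form of the classical width estimate [15]–[18]. Part (b) is used in Appendix C.

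**Lemma 1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $n,k\ge1$ be integers and $r\in\{2,3\}$. For $f:\{0,\dots,n\}\to\mathbb R$, put $\epsilon(f)=C_0\,n^{r-1}k^{1/2-r}\|\nabla^rf\|_1$.*

*(a) Some subspace of dimension at most $C_0k$ contains, for every $f$, an element $\hat f$ with $\|f-\hat f\|_\infty\le\epsilon(f)$.*

*(b) Some linear interpolation operator $\mathcal I$ with at most $C_0k$ nodes satisfies $\|f-\mathcal If\|_2\le\sqrt n\,\epsilon(f)$ for every $f$. Each value of $\mathcal If$ combines at most three node values, with coefficients bounded by an absolute constant.*

*Proof.* If $n\le2k$, keep all values. Otherwise let $M=\|\nabla^rf\|_1$.

*Part (a), $r=2$.* Extend $f$ affinely and round $n$ and $k$ up to powers of two, $n=2^J$ and $k=2^{j_0}$. Let $f_j$ be the piecewise linear interpolant of $f$ at the multiples of $n2^{-j}$, so that $f_J=f$.

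The difference $f_{j+1}-f_j$ is a combination of $2^j$ hat functions of height one with disjoint supports. Each coefficient is the value of $f$ at the midpoint of a cell minus its average over the two endpoints. Its size is at most the cell length times the $\ell_1$ norm of $\nabla^2f$ within the cell. Hence the coefficient vector satisfies $\|\mathbf c_j\|_1\le nM2^{-j}$.

Keep $f_{j_0}$, and discard the levels $j>3j_0/2$ at a total cost of at most $2nMk^{-3/2}$. For a remaining level $j=j_0+d$, Bertrand's postulate gives a prime $\kappa$ with
$$\sqrt k\,2^{-d/4}\le\kappa\le2\sqrt k\,2^{-d/4}.$$
Since $d\le j_0/2$, we have $\kappa^4\ge k^{3/2}\ge2^j$. We can therefore assign to the hats distinct polynomials of degree at most three over $\mathbb F_\kappa$.

Let $\mathbf G_j$ record, for each pair of these polynomials, the fraction of points at which they agree. It is $1/\kappa$ times the Gram matrix of the indicators of their graphs, so its rank is at most $\kappa^2$. Its entries differ from those of the identity by at most $3/\kappa$. Replacing $\mathbf c_j$ by $\mathbf G_j\mathbf c_j$ thus uses at most $4k2^{-d/2}$ dimensions and costs at most
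$$3\|\mathbf c_j\|_1/\kappa\le3nMk^{-3/2}2^{-3d/4}.$$
Both bounds sum geometrically over $d\ge0$.

*Part (a), $r=3$.* Apply the previous case to $\nabla f$, with error at most $CnMk^{-3/2}$. Split $\{0,\dots,n\}$ into at most $k+1$ runs of at most $2n/k$ consecutive points. On each run, start from the exact value of $f$ and sum the approximate increments. This adds at most $k+1$ dimensions and multiplies the error by at most $2n/k$.

*Part (b).* Use the same runs. Keep all values on runs of at most three points. On the others, interpolate quadratically at the first, middle and last points. The two gaps between nodes are within a factor of two, so the Lagrange coefficients are bounded.

Let $M_j$ be the $\ell_1$ norm of $\nabla^rf$ within run $j$. By the discrete Taylor formula, $f$ is within $(2n/k)^{r-1}M_j$ of a polynomial of degree less than $r$ on that run. Interpolation reproduces this polynomial, so
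$$\|f-\mathcal If\|_2^2\le C(n/k)^{2r-1}\sum_jM_j^2\le C(n/k)^{2r-1}M^2.\qquad\square$$

### Upper bound

It suffices to find a subspace of $\mathbb R^H$ of dimension at most $K$, independent of the MDP, that approximates every row $t\mapsto q_t(s,a)$. Let $C_1=2C_0$.

**Case 1: $K<C_1K_1$.** Approximate each row by its first value on each of at most $K$ runs of at most $\lceil H/K\rceil$ points. By (3), the error is at most $H/K$.

If $\theta\le1/2$, then $K_2/K\ge1/2$. If $\theta>1/2$, then $K_1\le\sqrt{2K_2}\le2K_2$, so $K_2/K\ge1/(2C_1)$. In both cases $H/K\le C\Phi(K)$.

**Case 2: $K\ge C_1K_1$.** Here $\theta>0$, $K_1\ge1$ and $\ell=H/K_1\ge1$. Set
$$t_j=\min\{\lceil j^2\theta/p\rceil,\ H-1\},\qquad j=0,\dots,\lceil K_1\rceil.$$
The blocks $[t_j,t_{j+1}]$ with $t_j<t_{j+1}$ cover $[0,H-1]$. There are at most $2K_1$ of them. Each has length at most $(2j+1)\theta/p+1\le4\ell$ and satisfies
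$$\sum_{t_j<t<t_{j+1}}\gamma_t\le\sqrt{p/\theta}\,\big(\sqrt{t_{j+1}-1}-\sqrt{t_j}\big)\le1.\tag{8}$$

Call a sequence *regular* if its increments lie in $[0,1]$ and its second difference centered at each $t\ge1$ is at least $-\gamma_t$. Regularity is preserved by adding constants, by convex combinations and by finite maxima. For the second difference of a maximum, compare with the sequence that attains the maximum at $t$.

Within a block, the second differences of a regular sequence $f$ sum to at most $1$, by telescoping. Their negative parts sum to at most $1$, by (8). Hence $\|\nabla^2f\|_1\le3$ on each block.

By (3) and Theorem 1, $V_t(s)$ is regular. Write $P(s'|s,a)=\theta\mathbf 1\{s'=s\}+p\tilde P(s'|s,a)$. Then
$$U_t(s)=\max_a\Big\{R(s,a)/p+\sum_{s'}\tilde P(s'|s,a)V_t(s')\Big\}$$
is regular too, and (2) reads $\nabla V=p(U-V)$. Thus $\nabla^3V=p(\nabla^2U-\nabla^2V)$. Each row $q$ is a constant plus a convex combination of the sequences $V_t(s')$, so on every block
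$$\|\nabla^2q\|_1\le3,\qquad\|\nabla^3q\|_1\le6p.$$

Apply Lemma 1(a) on each block with $k=\lfloor K/(C_1K_1)\rfloor$, and assign each shared endpoint to one block. The total dimension is at most $2K_1C_0k\le K$. The error is at most $C\ell k^{-3/2}$ with $r=2$, and at most $Cp\ell^2k^{-5/2}$ with $r=3$. Since $k\ge cK/K_1$ and $\ell K_1=H$, the smaller of the two is at most $C\Phi(K)$. $\square$

### Lower bound

The MDP consists of uncontrolled cycles with oscillating values, and of decision states that choose the sign of an oscillation. The optimal choice produces an absolute value, and its corners force the rank.

*Step 1: Parameters.* Let
$$\delta=\Big\lfloor\frac H{128K}\Big\rfloor,\qquad k=8\max\{1,\lceil2\ell/\delta\rceil\},\qquad m=k\delta.$$
Then $\delta\ge H/(256K)$. Since $pH\ge2^{16}$ gives $\ell\le H/256$,
$$16\ell\le m\le8\delta+16\ell\le H/8.\tag{9}$$
Let $b$ be the largest odd integer with $n:=mb\le H-1$. Then $n\ge H-2m\ge3H/4$. Put
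$$\beta=\frac{b-1}2,\qquad \Gamma=\frac{k\beta}4=\frac{n-m}{8\delta}\ge10K.$$
Finally, let $N=2n$, $\zeta=e^{2\pi i/N}$, $\rho=1-1/H$ and $A=m/22$. Note that $N\ge H$, and that $\rho^{-t}\le e$ for $t\le H-1$.

For $w=1,\dots,\beta$, let $\nu_w=2\pi w/n<\pi/m$. Since $\nu_wm=2\pi w/b$, for $1\le v,w\le\beta$ and arbitrary phases $\phi_1,\dots,\phi_\beta$ we have
$$\begin{aligned}&\sum_{j=0}^{b-1}\cos(\nu_wjm+\phi_w)=0,\\ &\sum_{j=0}^{b-1}\cos(\nu_wjm+\phi_w)\cos(\nu_vjm+\phi_v)=\frac b2\,\mathbf 1\{v=w\}.\end{aligned}\tag{10}$$

*Step 2: Cycles.* Let $\lambda=\rho e^{i\varphi}$ with $|\varphi|\le3\pi/m$. By (9), $\theta\varphi^2\le p/(2H)$. Therefore
$$|\lambda-\theta|^2\le(p-1/H)^2+\theta\varphi^2\le p^2-p/H\le p^2\cos^2(\pi/N).$$
The disc of radius $\cos(\pi/N)$ lies in the convex hull of the $N$-th roots of unity. So there is a distribution $\xi$ on $\mathbb Z_N$ with $\xi(0)\ge\theta$ and $\sum_y\xi(y)\zeta^y=\lambda$.

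The *$\lambda$-cycle* is the random walk on $\mathbb Z_N$ with step distribution $\xi$ and reward $\frac12+A\,\mathrm{Re}[(\lambda-1)\zeta^x]$ at state $x$. It is $\theta$-lazy. Its rewards lie in $[0,1]$ because $|\lambda-1|\le(1+3\pi)/m\le11/m$. As $x\mapsto\zeta^x$ is an eigenfunction with eigenvalue $\lambda$,
$$V_t(x)=t/2+A\,\mathrm{Re}[(\lambda^t-1)\zeta^x].\tag{11}$$

*Step 3: The MDP.* The actions are $a=\pm1$. The states are tuples $(\chi,u,w,x)$ with $0\le u<k$, $1\le w\le\beta$ and $x\in\mathbb Z_N$. The type $\chi$ is either "decision" or one of the six pairs $(\tau,\sigma)\in\{0,1\}\times\{-1,0,1\}$. There are $7k\beta N\le7H^2$ states.

In a state of type $(\tau,\sigma)$ the action is ignored, only $x$ changes, and the moves and rewards are those of the cycle with
$$\lambda=\rho\exp\big(i(2\pi\tau/m+\sigma\nu_w)\big).$$

A decision state pays $1/2$. Let $\bar p=\min\{p,1/2\}$. The state stays put with probability $1-\bar p\ge\theta$. Otherwise it moves to $((\tau,\sigma),u,w,x')$, where:

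- $\tau$ is uniform on $\{0,1\}$;
- independently, $\sigma=-1,0,1$ with probabilities $\frac14,\frac12,\frac14$;
- $x'$ solves $\zeta^{x'}=a(-1)^\tau e^{-i\pi u/k}$, which is possible because $2k$ divides $N$.

We have $\mathbb E(-1)^\tau=0$, $\mathbb Ee^{i\sigma\nu_wt}=\frac12(1+\cos\nu_wt)$ and $\mathbb E[(-1)^\tau e^{2\pi i\tau t/m}]=\frac12(1-e^{2\pi it/m})$. By (11), the mean of $V_t$ at the destination is therefore $t/2+af_{u,w}(t)$, where
$$f_{u,w}(t)=\frac A2\,\rho^t\,(1+\cos\nu_wt)\,\sin\frac{\pi t}m\,\sin\frac{\pi(t-u\delta)}m.\tag{12}$$
Write the optimal value of a decision state $s$ as $t/2+W_{u,w}(t)$. It does not depend on $x$, and (2) gives
$$q_t(s,a)=\tfrac{t+1}2+(1-\bar p)W_{u,w}(t)+a\bar pf_{u,w}(t),\tag{13}$$
$$W_{u,w}(t+1)=(1-\bar p)W_{u,w}(t)+\bar p\,|f_{u,w}(t)|.\tag{14}$$
Let $\mathbf W$ and $\mathbf F$ be the matrices with rows $(u,w)$, columns $t=0,\dots,H-1$, and entries $W_{u,w}(t)$ and $|f_{u,w}(t)|$.

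*Step 4: Isolating the corners.* Let $g(y)=|\sin(\pi y/m)|$ and $\psi(y)=(1-\mathrm{dist}(y,m\mathbb Z)/\delta)_+$. The addition formula for sines, applied separately for $|y|\le\delta$ and for $\delta\le y\le m-\delta$, gives
$$g(y+\delta)+g(y-\delta)-2\cos(\pi/k)\,g(y)=2\sin\big(\pi\psi(y)/k\big).\tag{15}$$
Let $\mathcal J$ be the set of the $k/4$ odd integers in $(k/4,3k/4)$, and put $\psi_u(t)=\psi(t-u\delta)$. For $u\in\mathcal J$ these functions have disjoint supports. Modulo $m$, the supports lie in $(m/4,3m/4)$, where $g\ge1/2$.

Let $\mathbf L$ be the operator that forms, for each $u\in\mathcal J$ and each $w$, the combination
$$\text{row}(u-1,w)+\text{row}(u+1,w)-2\cos(\pi/k)\,\text{row}(u,w).$$
It has $\Gamma$ rows and operator norm at most $4$. By (12) and (15),
$$(\mathbf{LF})_{u,w}(t)=A\rho^t(1+\cos\nu_wt)\,g(t)\sin\big(\pi\psi_u(t)/k\big).$$

For $u\in\mathcal J$ and $1\le w\le\beta$, set $z_{u,w}(t)=\rho^{-t}\psi_u(t)\cos\nu_wt$ for $0\le t<n$, and zero otherwise. Let $\mathbf Z$ be the $H\times\Gamma$ matrix with columns
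$$z_{u,w}(t)+\big(z_{u,w}(t-1)-z_{u,w}(t)\big)/\bar p.$$
By (14) and summation by parts, column $(u,w)$ of $\mathbf{WZ}$ equals $\mathbf Fz_{u,w}$.

To compute $\mathbf{LWZ}$, sum over each residue class of $t$ modulo $m$. The functions $g$ and $\psi_u$ are constant on such a class. By (10) and the disjoint supports, $\mathbf{LWZ}$ is diagonal, and its diagonal entries are
$$\frac{Ab}2\sum_{y=0}^{m-1}g(y)\,\psi_u(y)\sin\frac{\pi\psi_u(y)}k\ \ge\ \frac{Ab}{2k}\sum_{y=0}^{m-1}\psi_u(y)^2\ \ge\ \frac{b\delta^2}{132}.\tag{16}$$
Here we used $\sin x\ge2x/\pi$ on $[0,\pi/2]$ and $\sum_y\psi_u(y)^2\ge\delta/3$.

*Step 5: The norm of $\mathbf Z$.* Let $z=\sum\alpha_{u,w}z_{u,w}$ with $\sum\alpha_{u,w}^2=1$. For $-1\le t\le n$,
$$z(t)=\sum_{u\in\mathcal J}\rho^{-t}\psi_u(t)G_u(t),\qquad G_u(t)=\sum_w\alpha_{u,w}\cos\nu_wt,$$
because every $\psi_u$ vanishes at $-1$, $n-1$ and $n$. By (10), for every integer $y$,
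$$\sum_{j=0}^{b-1}G_u(y+jm)^2=\frac b2\sum_w\alpha_{u,w}^2,\qquad \sum_{j=0}^{b-1}\big(\nabla G_u(y+jm)\big)^2\le\frac{\pi^2}{m^2}\,\frac b2\sum_w\alpha_{u,w}^2.$$
The weight $\rho^{-t}\psi_u(t)$ is at most $e$ and changes by at most $2e/\delta$ per step. It vanishes at both $t$ and $t-1$ unless $t\bmod m$ lies in $((u-1)\delta,(u+1)\delta]$. These sets of $2\delta$ residues are disjoint for different $u\in\mathcal J$.

Summing over residues and using $m\ge\delta$, we get $\|z\|_2\le C\sqrt{b\delta}$ and $\|\nabla z\|_2\le C\sqrt{b\delta}/\delta$. Hence
$$\|\mathbf Z\|_{\rm op}\le C\sqrt{b\delta}/\mu,\qquad\mu=\min\{1,p\delta\}.\tag{17}$$

*Step 6: The error bound.* Let $\mathrm{trank}(\underline{\mathbf X})\le K$ and fix $x$. Let $\mathbf E_x$ consist of the rows of $\mathrm{mat}_D(\underline{\mathbf Q}^\star-\underline{\mathbf X})$ that belong to decision states with this $x$.

In the corresponding rows of $\mathrm{mat}_D(\underline{\mathbf X})$, average over the two actions, subtract $(t+1)/2$, and divide by $1-\bar p\ge1/2$. By (13), the result $\hat{\mathbf W}$ satisfies $\|\mathbf W-\hat{\mathbf W}\|_F\le2\|\mathbf E_x\|_F$. Its rank is at most $K+1\le\Gamma/2$. The Eckart–Young theorem, (16) and (17) give
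$$\frac\Gamma2\Big(\frac{b\delta^2}{132}\Big)^2\le\|\mathbf L(\mathbf W-\hat{\mathbf W})\mathbf Z\|_F^2\le\frac{Cb\delta}{\mu^2}\|\mathbf E_x\|_F^2.$$

Sum over the $N$ values of $x$ and divide by the number of entries, $14k\beta NH=56\Gamma NH$. Using $b/H\ge3/(4m)$ and (9),
$$\|\underline{\mathbf Q}^\star-\underline{\mathbf X}\|_{\rm rms}^2\ge c\,\frac{\delta^3\mu^2}m\ge c\,\delta^2\min\{1,\delta/\ell\}\min\{1,p\delta\}^2.$$
Since $\delta\ge H/(256K)$, the right side is at least $c\,\Phi(K)^2$. $\square$

## Appendix C: Proof of Theorem 3

*Part 1.* Repeat the upper bound of Appendix B with Lemma 1(b) in place of Lemma 1(a). Case 1 already uses interpolation. In Case 2 the block lengths sum to $H-1$, so each row has squared $\ell_2$ error at most $CH\Phi(K)^2$.

We obtain at most $K$ nodes $t'$ and weights $\omega_{t'}(t)$, independent of $(s,a)$, such that
$$\sum_{t'}q_{t'}(s,a)\,\omega_{t'}(t)$$
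has rms error at most $C\Phi(K)$. Moreover, $\sum_{t'}|\omega_{t'}(t)|\le C$ for each $t$. Replace each slice $q_{t'}$ by its approximation of rank $K_s$. The result is a sum of at most $KK_s$ outer products, and each slice changes by at most $C\eta$ in rms norm.

*Part 2.* Use the MDP of Appendix B, with modes $(\chi,u,w,x,a,t)$. Here $\bar p=1/2$. The sequence $t/2+f_{u,w}(t)$ is an average of optimal values, so (3) gives $|\nabla f_{u,w}|\le1/2$. By (14), the difference $d(t)=W_{u,w}(t)-|f_{u,w}(t)|$ satisfies
$$d(0)=0,\qquad|d(t+1)|\le\tfrac12|d(t)|+\tfrac12.$$
Hence $|d|\le1$, and replacing $W_{u,w}$ by $|f_{u,w}|$ in (13) changes each entry by at most $1/2$.

Now fix $t$ and count outer products. The constant $(t+1)/2$ takes one. By (11), each of the six cycle types takes two more. By (12), both $f_{u,w}(t)$ and $|f_{u,w}(t)|$ are products of a function of $u$ and a function of $w$, so the decision type takes two more. The total is $15$. $\square$

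## Appendix D: Proof of Theorem 4

*Part 1.* The transition matrix of the policy is $(I+\tilde P)/2$ with $\tilde P$ stochastic. By the binomial theorem, the increments of any row $q$ of the unfolding have the form
$$\nabla q(t)=2^{-t}\sum_{j=0}^t\binom tj g_j,\qquad g_j\in[0,1].$$
Let $\lambda(\omega)=e^{i\omega/2}\cos(\omega/2)$ and $\hat g(\omega)=\sum_{j<H}g_je^{-ij\omega}$. Then $|\hat g|\le H$, and for $t<H$,
$$\nabla q(t)=\frac1{2\pi}\int_{-\pi}^{\pi}\hat g(\omega)\lambda(\omega)^t\,d\omega.\tag{18}$$

Put $L=\log(H^2/\varepsilon)$ and $T_0=\lceil8L\rceil$. Consider the sequences that are arbitrary for $t<T_0$ and, for each $T=2^jT_0<H$, are polynomials of degree less than $d_T=\lceil e^2\sqrt{8LT}\rceil$ on $[T,2T)$. They form a space of dimension at most
$$\min\{H,\ T_0+C\sqrt{LH}\}\le C\sqrt{LH}.$$

The complexification of this space approximates every sequence $\lambda(\omega)^t$ within $e^{-L}$. To see this, fix an interval $[T,2T)$.

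- If $|\omega|>\sqrt{8L/T}$, then $|\lambda|^t\le e^{-t\omega^2/8}\le e^{-L}$, and we use the zero polynomial.
- Otherwise $|\omega|\le1$, so $|\log\lambda|\le|\omega|$. Then $z=(t-T)\log\lambda$ has $\mathrm{Re}\,z\le0$ and $|z|\le\sqrt{8LT}$. Truncating the exponential series in $\lambda^t=\lambda^Te^z$ after $d_T$ terms costs at most $|z|^{d_T}/d_T!\le e^{-d_T}\le e^{-L}$.

Insert these approximations in (18) and take real parts. This approximates $\nabla q$ within $He^{-L}=\varepsilon/H$. Summing from the exact value $q(0)$ adds one dimension and gives error at most $\varepsilon$.

*Part 2.* The hypothesis forces $H\ge2^{18}$, so the construction of Appendix B applies with $\theta=1/2$. Now $\delta\ge2\sqrt H=2\ell$. Hence $k=8$, $\beta=\Gamma/2\ge5K$ and $A\ge cH/K$.

Fix $(u,x,a)$ and consider the $\beta$ rows of type $(0,1)$. By (11), under every policy they equal a sequence independent of $w$ plus
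$$A\rho^{t+1}\cos\big(\nu_w(t+1)+2\pi x/N\big).$$
Subtract the common sequence, keep the columns $t<n$, and multiply column $t$ by $\rho^{-t-1}\le e$. By (10), the rows become orthogonal with squared norm $A^2n/2$.

The same operations turn the rows of the approximant into a matrix of rank at most $K+1\le\beta/2$. The original squared error on these rows is thus at least $\beta A^2n/(4e^2)$. Rows of type $(0,1)$ form one seventh of all rows, so the rms error is at least $cA\ge cH/K$. $\square$

## Appendix E: Proof of Theorem 5

*Step 1: The MDP.* The states are $G,Z,s_1,\dots,s_H$, and the actions are $0$ and $1$. The states $G$ and $Z$ are absorbing, with $R(G,0)=1/H$, $R(G,1)=1$ and $R(Z,\cdot)=0$.

From $s_u$, either action stays put with probability $1/2$. Otherwise, action $0$ leads to $Z$ and action $1$ leads to $G$. The rewards are
$$R(s_u,0)=R_u:=\frac{u-1/2}{2H}\in(0,\tfrac12),\qquad R(s_u,1)=0.$$
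For every policy $\pi$,
$$q_t^\pi(s_u,1)-q_t^\pi(s_u,0)=\tfrac12V_t^\pi(G)-R_u.\tag{19}$$

*Step 2: The iterates.* Let $\pi^{(1)}$ always choose action $0$. Its values are $t/H$ at $G$ and $2R_u(1-2^{-t})$ at $s_u$. All rows of its tensor therefore lie in the span of $1$, $t$ and $2^{-t}$.

The policy $\pi^{(2)}$ chooses action $1$ at $G$, so its value there is $t$. By (19), it chooses action $1$ at $s_u$ exactly when $t\ge u$.

The optimal value at $G$ is also $t$. By (19), $\pi^{(3)}$ is then greedy for the optimal VFs, and it chooses action $1$ at $s_u$ exactly when $t\ge1$. For $t\ge1$, the optimal values satisfy $V_{t+1}(s_u)=(V_t(s_u)+t)/2$, so $V_t(s_u)-(t-2)$ is a constant multiple of $2^{-t}$. All rows of $\underline{\mathbf Q}^\star$ thus lie in the span of $1$, $t$, $2^{-t}$ and $\mathbf 1\{t=0\}$.

*Step 3: The intermediate rank.* Under $\pi=\pi^{(2)}$ we have $V_t^\pi(s_u)=2q_t^\pi(s_u,1)-t$. Hence
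$$y_u(t):=4q^\pi_{t+1}(s_u,1)-2q^\pi_t(s_u,1)=t+2+\begin{cases}t,&t\ge u,\\2R_u,&t<u.\end{cases}$$
Consider the square matrix with entries $y_u(t)-y_{u+1}(t)$, for $H/2\le u,t\le H-2$. These entries are $0$ for $t>u$, at least $H/2-1$ for $t=u$, and $-1/H$ for $t<u$. The off-diagonal part has operator norm at most $1$. So the matrix has at least $H/2-2$ singular values, each at least $H/2-2\ge H/4$.

This matrix is obtained from the unfolding by a column operation of norm at most $6$ and a row operation of norm at most $2$. Apply the same operations to an approximant of temporal rank at most $H/4$. At least $H/4-2\ge H/8$ singular values remain, so the Eckart–Young theorem gives
$$144\,\|\underline{\mathbf Q}^{\pi^{(2)}}-\underline{\mathbf X}\|_F^2\ge\frac H8\Big(\frac H4\Big)^2.$$
The tensor has $2(H+2)H\le3H^2$ entries, so the rms error is at least $c\sqrt H$. $\square$
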